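# On the Necessity of Kronecker Layers in Squared Orthonormal Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A squared circuit with orthonormal input functions and semi-unitary weights is normalized by construction, and structured circuits can be brought into this form in polynomial time. However, the conversion turns every Hadamard product layer into a more expensive Kronecker layer. Without orthonormality, the two kinds of layers simulate each other with polynomial overhead. We show that with it they are exponentially far apart. For every $\varepsilon>0$, a shallow polynomial-size squared Hadamard circuit over $d$ variables is at total variation distance at least $1-\varepsilon$ from all squared orthonormal Hadamard circuits of size $2^{d/100}$, whatever their variable tree, input functions and latent variables. We then show that orthonormalizing a Hadamard circuit of width $K$ has worst-case cost $\Theta(dK^3)$ for $K\gg\log^2 d$, even with constant error. Finally, we prove that conditioning restores the lost expressiveness.

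## 1 Introduction

Squared circuits model a distribution as $p(\mathbf x)\propto|c(\mathbf x)|^2$, where $c$ is a computational graph of sum and product layers (Loconte et al. 2024a). A basic design choice is the kind of product layer. Given two vectors of length $K$, a *Kronecker* layer forms all $K^2$ products of their entries, so the next sum layer has $K^3$ parameters. A *Hadamard* layer forms only $K$ products, and the next sum layer has $K^2$ parameters. Recent large circuits favour the second option (Zhang et al. 2025). Up to polynomial factors the choice does not affect expressiveness, because $\mathbf a\otimes\mathbf b=(\mathbf a\otimes\mathbf 1)\odot(\mathbf 1\otimes\mathbf b)$.

Loconte and Vergari (2024) introduced *orthonormal* circuits, whose squares are already normalized and have cheaper marginals. Their definition admits both kinds of product layers, and their illustrative example uses Hadamard layers only. They also proved that a structured circuit can be orthonormalized in polynomial time. Their algorithm, though, outputs Kronecker layers even when its input has none. The identity above cannot undo this, since a vector with repeated entries is not orthonormal. Hence their guarantee does not cover someone who imposes orthonormality on a Hadamard architecture. This leads to our question: *are the Kronecker layers an artifact of the algorithm, or does orthonormality require them?*

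**Contributions.** We show that they are required. We first identify a constraint on the marginals of orthonormal Hadamard circuits (Section 3). From it we derive an exponential lower bound that persists when the allowed error is close to one (Section 4). Next, we show that the size of the known orthonormalization is optimal up to a constant factor, and that product layers much sparser than Kronecker ones cannot replace them (Section 5). Lastly, we show that every squared Hadamard circuit is a conditional of a small orthonormal one. This explains why the usual rank arguments do not detect the gap.

## 2 Circuits and Orthonormal Circuits

We use a definition that treats all kinds of product layers at once.

**Definition 1 (Tensorized circuit).** A *circuit* is a rooted tree of layers. Each layer $\ell$ computes a vector of functions over a set of variables $\mathsf{sc}(\ell)$, its *scope*. The length of this vector is its *width*, and the root has width one.

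- An *input layer* computes square-integrable complex functions of a single variable.
- A *product layer* has two inputs $\mathbf a,\mathbf b$ with disjoint scopes, and computes $(a_ib_j)_{(i,j)\in E}$ for a set $E$ of index pairs. Its *degree* is the maximum degree of the bipartite graph $E$.
- A *sum layer* has inputs with a common scope, and multiplies their concatenation by a matrix $\mathbf W\in\mathbb C^{K_1\times K_2}$.

The scope of a non-input layer is the union of the scopes of its inputs. A product layer is Hadamard if its inputs have equal width and $E$ is the diagonal, so its degree is one. It is Kronecker if $E$ is complete. A *Hadamard circuit* has only Hadamard product layers, and likewise for Kronecker.

The *size* of a circuit counts $K_1K_2$ for each sum layer, $2|E|$ for each product layer, and the width of each input layer. Hadamard and Kronecker layers with more than two inputs can be split into binary ones, at most doubling the size.

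A circuit is *single-input* if each sum layer has one input. Such circuits are structured-decomposable and include the decomposable circuits of Loconte and Vergari (2024). With several inputs, different branches may partition the variables differently.

**Definition 2 (Orthonormal circuit).** A circuit is *orthonormal* if (1) for each variable, the functions in all input layers over it together form an orthonormal family, and (2) each sum layer satisfies $\mathbf W\mathbf W^\dagger=\mathbf I$.

For single-input circuits this is the original definition. It implies that $|c|^2$ integrates to one.

If a variable has only $v$ values, then its input layers hold at most $v$ orthonormal functions. We do not want lower bounds that rest on this cap, which disappears for continuous variables. We therefore give the approximating circuit extra freedom.

**Definition 3 (Read-out).** Let $c$ be an orthonormal circuit over any variables with any domains. Choose $d$ of them, called *visible*, and measurable maps $\pi_1,\dots,\pi_d$ from their domains to a finite set of *labels*. The distribution of $(\pi_1(X_1),\dots,\pi_d(X_d))$ under $|c|^2$ is a *read-out* of $c$.

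Read-outs cover latent variables and the binning of continuous ones. Every distribution $p$ on $[N]^d$ is a read-out of some orthonormal Hadamard circuit: give each variable the domain $[N]^d$, take $c=\sum_{\mathbf z}\sqrt{p(\mathbf z)}\prod_i\mathbb 1[x_i=\mathbf z]$, and let $\pi_i$ select the $i$-th coordinate. So only size is at stake. We measure error by the total variation distance $\mathrm{TV}(p,q)=\sup_G|p(G)-q(G)|$.

## 3 Marginals of Orthonormal Hadamard Circuits

A function has *rank at most $\Delta$ across* $(\mathbf A,\mathbf C)$ if it is a sum of $\Delta$ terms of the form $f(\mathbf x_{\mathbf A})g(\mathbf x_{\mathbf C})$.

**Proposition 1.** *Let $c$ be a single-input orthonormal circuit. Consider a product layer of width $K$ and degree $\Delta$ whose inputs have scopes $\mathbf A$ and $\mathbf B$, and let $\mathbf C$ be the remaining variables. Then $\int|c|^2\,\mathrm d\mathbf x_{\mathbf B}$ is a sum of at most $K$ squared moduli of functions of rank at most $\Delta$ across $(\mathbf A,\mathbf C)$.*

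The proof is in Appendix A.1. For a Hadamard layer, the marginal is thus an ordinary mixture of $K$ distributions under which $\mathbf A$ and $\mathbf C$ are independent. In quantum terms this is decoherence: $\mathbf B$ holds a perfect copy of the index, so discarding $\mathbf B$ removes all interference between indices.

The joint distribution can still use cancellations. A hard target must therefore keep needing them after any large block of variables has been marginalized.

## 4 An Exponential Separation

Sampling without replacement is such a target. Let $u_{d,N}$ be the uniform distribution on sequences in $[N]^d$ with distinct entries. Call a product layer *central* if its scope has more than $d/3$ and at most $2d/3$ visible variables.

**Theorem 1.** *Let $d\ge160$, $2d\le N\le d^2$ and $\lambda=d^2/N$.*

1. *There is a single-input Hadamard circuit of size $d^{O(\lambda)}$, with one sum layer, whose square is a distribution within distance $2^{-\lambda}$ of $u_{d,N}$.*
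2. *Let $q$ be a read-out of an orthonormal circuit whose central product layers have degree at most $\Delta$ and total width at most $2^{d/100}$. Then*
$$\mathrm{TV}(q,u_{d,N})\ \ge\ 1-\Delta\,2^{-\lambda/441}-2^{2-d/40}.$$

We prove this in Appendix A.2, without optimizing constants. The circuit in part 1 is a truncated Fourier series. It violates Definition 2 only because its input layers repeat basis functions.

For part 2, we marginalize the smaller input of a central layer. By Proposition 1, the two remaining groups of variables can then coordinate only through a mixture index. A subexponential number of components is too few to keep their symbols disjoint. Since only central layers are constrained, the bound holds even if Kronecker layers are used everywhere else.

Taking $N=\lfloor d^2/(441\log_2(3\Delta/\varepsilon))\rfloor$ and applying the triangle inequality gives the separation.

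**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $\Delta\ge1$. For all large $d$, there is a distribution $p$ over $d$ variables encoded by a squared Hadamard circuit of size $d^{O(\log(3\Delta/\varepsilon))}$ with the following property. If $q$ is a read-out of an orthonormal circuit of size at most $2^{d/100}$ whose product layers have degree at most $\Delta$, then $\mathrm{TV}(p,q)\ge1-\varepsilon$.*

After orthonormalization, $p$ is also encoded by a polynomial-size orthonormal Kronecker circuit. The case $\Delta=1$ therefore separates orthonormal Hadamard circuits both from unconstrained Hadamard circuits and from orthonormal Kronecker circuits. The same holds for densities on $[0,1)^d$, by making $p$ piecewise constant and taking $\pi_i(x)=1+\lfloor Nx\rfloor$.

## 5 Are There Cheaper Orthonormalizations?

The known conversion turns a single-input Hadamard circuit of width $K$ into an orthonormal circuit of size $O(dK^3)$, with product layers of degree at most $K$. We consider two ways of trying to do better.

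**Can we use fewer or sparser Kronecker layers?** One could insert Kronecker layers only in selected places, or use banded or block-diagonal patterns $E$ of degree, say, $\sqrt K$. In the worst case neither helps, even if we may change the variable tree and make a constant error.

**Theorem 2.** *Let $n\ge4$ and let $d$ be a positive multiple of $3$. There is a single-input Hadamard circuit $c$ over $d$ variables, with orthonormal input layers, width $3n$ and size $O(dn^2)$, such that $|c|^2$ is a distribution and the following holds. Let $c'$ be a single-input orthonormal circuit with a read-out within distance $1/150$ of $|c|^2$.*

1. *Some product layer of $c'$ has width $K'$ and degree $\Delta$ satisfying $\Delta\ln^2(288K')\ge n/176$.*
2. *If every product layer of $c'$ is Hadamard or Kronecker, and $n\ge C\ln^2d$ for an absolute constant $C$, then $c'$ has size $\Omega(dn^3)$.*

Appendix A.3 contains the proof. The target consists of independent triples of variables in which every pair needs cancellations, so no tree can place a triple favourably.

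With $K=3n$, part 1 says that a circuit of width polynomial in $K$ needs degree $\Omega(K/\log^2K)$, against degree $K$ for a Kronecker layer. Part 2 says that the growth from $dK^2$ to $dK^3$ is unavoidable. Note that part 2 charges sum layers as dense matrices, as in the original size measure. Part 1 and the lower bound of Theorem 1 concern product layers only.

**Can conditioning help?** It removes the obstruction entirely.

**Proposition 2.** *Let $c$ be a single-input Hadamard circuit with $L$ sum layers and width at most $K$. After adding finitely many values to each domain, there is an orthonormal Hadamard circuit $c'$ with the same tree of layers and width at most $1+LK$, such that $c'=\gamma c$ on the original domains for some $\gamma>0$.*

We prove it in Appendix A.4 by completing each weight matrix to a semi-unitary one. Thus $|c|^2$, once normalized, is the conditional of $|c'|^2$ given that no new value occurs. The price is that this conditional again has a partition function to compute.

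Together with Corollary 1, this shows that orthonormal Hadamard circuits are *not closed under conditioning*. Restricting each variable to a subset of its values can increase the required size exponentially, even for rough approximation. It also shows that no lower bound preserved under restriction and rescaling, such as the rank of a submatrix, could prove our separation.

## 6 Related Work and Conclusion

We showed that the expressiveness guarantee for orthonormal circuits depends on Kronecker layers. Without them the loss is exponential, and with them the worst-case overhead is a factor $\Theta(K)$.

Earlier separations compare monotonic circuits with squared circuits and their generalizations (Loconte et al. 2024a; Wang and Van den Broeck 2024; arXiv:2612.18359). Leland and Choi (2025) separate deterministic from decomposable circuits in total variation. Both sides of our separation are squared circuits, and they differ only in their product layers. Hadamard and Kronecker layers correspond to CP and Tucker factorizations (Loconte et al. 2024b), and Chen and Barthel (2022) study tree tensor networks with cores of low CP rank. Zuidberg Dos Martires (2025) observes that normalized Hadamard units are a special case of Kronecker ones. For orthonormal circuits, we rule out an efficient simulation in the other direction.

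Our two-party estimates adapt known ideas. Ambainis et al. (2003) showed, by a low-rank truncation, that sampling two disjoint sets takes exponentially less quantum than classical communication. Our first target is a $d$-variable version of theirs. Lemma 2 is a form of the rectangle bound of Babai, Frankl and Simon (1986), proved with the moment trick used in dependent random choice (Fox and Sudakov 2011).

The mixtures in Proposition 1 give block positive semidefinite factorizations in the sense of Lin, Wei and Yao (2020). Fawzi (2021) and Song and Parrilo (2021) bound such factorizations of slack matrices through degree-two Fourier coefficients. Lemma 3 follows their approach to obtain a similar trade-off in total variation. Proposition 2 uses the dilation of Halmos (1950); see Jäger et al. (2026) for the related role of post-selection in tensor networks.

One case remains open. Loconte, Javaloy and Vergari (2025) let the inputs of a sum layer share layers, provided they use different input layers for at least one variable. Theorem 1 covers the case where they do so for every variable. Its target cannot settle the general case, because a sparse Fourier series is a small decision tree over shared basis functions.

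## References

- Ambainis, A.; Schulman, L.; Ta-Shma, A.; Vazirani, U.; and Wigderson, A. 2003. The Quantum Communication Complexity of Sampling. *SIAM Journal on Computing*, 32(6).
- Babai, L.; Frankl, P.; and Simon, J. 1986. Complexity Classes in Communication Complexity Theory. In *FOCS*.
- Chen, H.; and Barthel, T. 2022. Tensor Network States with Low-Rank Tensors. arXiv:2205.15296.
- Fawzi, H. 2021. On Polyhedral Approximations of the Positive Semidefinite Cone. *Mathematics of Operations Research*, 46(4).
- Fox, J.; and Sudakov, B. 2011. Dependent Random Choice. *Random Structures & Algorithms*, 38.
- Halmos, P. 1950. Normal Dilations and Extensions of Operators. *Summa Brasiliensis Mathematicae*, 2.
- Jäger, G.; Bieniasz, K.; Plenio, M.; and Rieser, H.-M. 2026. Entanglement is Half the Story: Post-Selection vs. Partial Traces. arXiv:2605.02385.
- Leland, J.; and Choi, Y. 2025. On the Hardness of Approximating Distributions with Tractable Probabilistic Models. arXiv:2506.01281.
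- Lin, X.; Wei, Z.; and Yao, P. 2020. Quantum and Classical Hybrid Generations for Classical Correlations. arXiv:2007.10673.
- Loconte, L.; Javaloy, A.; and Vergari, A. 2025. How to Square Tensor Networks and Circuits Without Squaring Them. arXiv:2512.17090.
- Loconte, L.; et al. 2024a. Subtractive Mixture Models via Squaring: Representation and Learning. In *ICLR*.
- Loconte, L.; et al. 2024b. What is the Relationship between Tensor Factorizations and Circuits (and How Can We Exploit it)? arXiv:2409.07953.
- Loconte, L.; and Vergari, A. 2024. On Faster Marginalization with Squared Circuits via Orthonormalization. arXiv preprint.
- *Mapping the Succinctness of Non-Monotone Probabilistic Circuits.* 2026. arXiv:2612.18359.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Song, D.; and Parrilo, P. 2021. On Approximations of the PSD Cone by a Polynomial Number of Smaller-sized PSD Cones. arXiv:2105.02080.
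- Wang, B.; and Van den Broeck, G. 2024. On the Relationship Between Monotone and Squared Probabilistic Circuits. arXiv:2408.00876.
- Zhang, H.; Dang, M.; Wang, B.; Ermon, S.; Peng, N.; and Van den Broeck, G. 2025. Scaling Probabilistic Circuits via Monarch Matrices. arXiv:2506.12383.
- Zuidberg Dos Martires, P. 2025. A Quantum Information Theoretic Approach to Tractable Probabilistic Models. arXiv:2506.01824.

## A Proofs

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm. We will expand a circuit from the root downwards. Suppose a term has the form $\sum_kg_k\ell_k$, where the $g_k$ depend only on variables outside $\mathsf{sc}(\ell)$. If $\ell$ is a sum layer, the term splits into one term of the same form for each input. If $\ell$ is a product layer, we may choose one input and absorb the other into the coefficients.

In particular, for every layer $\ell$ of a single-input circuit,
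$$c=\sum\nolimits_kg_k\,\ell_k. \tag{1}$$

### A.1 Marginals of Orthonormal Hadamard Circuits

**Lemma 1.** *The entries of every layer of an orthonormal circuit are orthonormal.*

*Proof.* We use induction, starting from the input layers.

**Case (i): product layer.** The input scopes are disjoint, so $\langle a_ib_j,a_{i'}b_{j'}\rangle=\delta_{ii'}\delta_{jj'}$.

**Case (ii): sum layer.** Fix a variable $X$ in the scope. As a function of $X$, an entry of an input lies in the span of the input functions below it. These spans are orthogonal for different inputs. Hence the concatenated vector is orthonormal, and the output has Gram matrix $\mathbf W\mathbf W^\dagger=\mathbf I$. ∎

*Proof of Proposition 1.* By (1), $c=\sum_{(i,j)\in E}g_{ij}a_ib_j$ with $g_{ij}$ over $\mathbf C$. The $b_j$ are orthonormal, so
$$\int\Big|\sum_{(i,j)\in E}g_{ij}a_ib_j\Big|^2\mathrm d\mathbf x_{\mathbf B}=\sum_j\Big|\sum_{i:(i,j)\in E}g_{ij}a_i\Big|^2. \tag{2}$$
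At most $K$ of the inner sums are nonempty, and each has at most $\Delta$ terms. ∎

### A.2 An Exponential Separation

*Proof of Theorem 1, part 1.* Identify $[N]$ with $\mathbb Z_N$, with the uniform probability measure. Let $f$ be the indicator that $x_1,\dots,x_d$ are distinct, and put $j=\lceil10^4\lambda\rceil$. Let $\tilde f$ be the projection of $f$ onto the characters $\prod_ie^{2\pi\mathrm i\xi_ix_i/N}$ for which $\xi$ has fewer than $j$ nonzero entries.

There are at most $(dN)^j\le d^{3j}$ such characters. So $\tilde f/\|\tilde f\|$ is computed by $d$ input layers and $d-1$ Hadamard layers of at most this width, followed by one sum layer. We claim that
$$\|f-\tilde f\|^2\le2^{-j}\|f\|^2. \tag{3}$$
For unit vectors $\phi,\phi'$, Cauchy–Schwarz gives $\mathrm{TV}(|\phi|^2,|\phi'|^2)\le(1-|\langle\phi,\phi'\rangle|^2)^{1/2}$. Thus (3) yields an error of at most $2^{-j/2}\le2^{-\lambda}$.

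If $j>d$, then (3) is trivial. Otherwise, for $J\subseteq[d]$ with $|J|=j$, let $P_J$ project onto the characters with $\xi_i\neq0$ for all $i\in J$. Then $\|f-\tilde f\|^2\le\sum_J\|P_Jf\|^2$.

Fix $J$. For $I\subseteq J$, let $f_I$ indicate that the coordinates in $I\cup([d]\setminus J)$ are distinct, and set
$$D=\sum\nolimits_{I\subseteq J}(-1)^{|J\setminus I|}f_I .$$
For $I\ne J$, the function $f_I$ ignores a coordinate of $J$, so $P_Jf_I=0$. Therefore $\|P_Jf\|=\|P_JD\|\le\|D\|$.

We have $|D|\le2^j$. Moreover, $D=0$ unless the coordinates outside $J$ are distinct and every $x_i$ with $i\in J$ equals some other coordinate. Indeed, if the value $x_i$ occurs only once, then the terms $I$ and $I\cup\{i\}$ cancel.

Fix distinct values outside $J$, and reveal the coordinates in $J$ in order. Say that $r_1$ of them equal an outside value, $r_2$ others repeat an earlier value in $J$, and $r_3$ are new. If $D\ne0$, each new value is repeated later, so $r_3\le r_2$. A given sequence of these three types with $r_3\le r_2$ has probability at most
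$$(d/N)^{r_1}(j/N)^{r_2}\le(d/N)^{r_1}(j/N)^{(r_2+r_3)/2}.$$
Summing over sequences gives at most $(d/N+2\sqrt{j/N})^j$.

The outside coordinates are distinct with probability at most $(1-d/N)^{-j}\|f\|^2\le2^j\|f\|^2$. Using $\binom dj\le(ed/j)^j$, we conclude that
$$\frac{\|f-\tilde f\|^2}{\|f\|^2}\le\binom dj8^j\Big(\frac dN+2\sqrt{\frac jN}\Big)^j\le\Big(8e\Big(\frac\lambda j+2\sqrt{\frac\lambda j}\Big)\Big)^j\le2^{-j}.\qquad∎$$

For the lower bound, call two strings *disjoint* if they have no symbol in common.

**Lemma 2.** *Let $m\ge4$ and $N\ge8m$, and let $\alpha,\beta$ be distributions on $[N]^m$. There is a set $H\subseteq[N]^m$ with $u_{m,N}(H)\le2^{1-m/4}$ such that independent $y\sim\alpha$ and $z\sim\beta$ satisfy*
$$\Pr[\,y,z\notin H\text{ and }y,z\text{ are disjoint}\,]\le2^{-m^2/(9N)}.$$

*Proof.* Let $H$ consist of the strings with mass above $2^{m/2}N^{-m}$ under $\alpha$ or $\beta$. Then $|H|\le2^{1-m/2}N^m$. At least $(7N/8)^m\ge2^{-m/4}N^m$ strings have distinct entries, which gives the bound on $u_{m,N}(H)$.

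Let $\alpha',\beta'$ be the unnormalized restrictions of $\alpha,\beta$ to the complement of $H$. Let $\eta$ be the probability in the statement, and put $k=\lceil2N/m\rceil+1\le9N/(4m)$. By Jensen's inequality,
$$\eta^k\le\sum_{y_1,\dots,y_k}\alpha'(y_1)\cdots\alpha'(y_k)\ \beta'\{z:\ z\text{ is disjoint from every }y_i\}.$$

**Case (i): the $y_i$ together use at most $N/2$ symbols.** There are at most $2^N(N/2)^{km}$ such tuples, each of weight at most $2^{km/2}N^{-km}$. They contribute at most $2^{N-km/2}\le2^{-m/2}$.

**Case (ii): they use more than $N/2$ symbols.** Fewer than $(N/2)^m$ strings $z$ avoid these symbols, and their $\beta'$-mass is at most $2^{-m/2}$.

Hence $\eta^k\le2^{1-m/2}\le2^{-m/4}$, and so $\eta\le2^{-m/(4k)}\le2^{-m^2/(9N)}$. ∎

*Proof of Theorem 1, part 2.* Put $T=2^{d/100}$ and $m=\lceil d/7\rceil$, so that $N\ge8m$.

**Step 1: expanding at central layers.** Walk down from the root. At a sum layer, follow all inputs. At a product layer with more than $2d/3$ visible variables, follow one input holding at least half of them. Stop at any other product layer.

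Every visited layer has more than $d/3$ visible variables. So the walk never reaches an input layer, and it stops at a set $\mathcal F$ of central product layers. Expanding along the walk gives
$$c=\sum_{h\in\mathcal F}c_h,\qquad c_h=\sum_{(i,j)\in E_h}g^h_{ij}\,a^h_i\,b^h_j .$$
Here $g^h_{ij}$ depends on the variables outside $\mathsf{sc}(h)$. We name the inputs of $h$ so that $\mathbf a^h$ has more than $d/6$ visible variables.

**Step 2: removing interference between branches.** In any nonempty subset of $\mathcal F$, some visible variable lies in more than a third of the scopes. Since $|\mathcal F|\le T$, a greedy choice gives a set $\mathbf R$ of visible variables that meets every $\mathsf{sc}(h)$ and satisfies
$$|\mathbf R|\le\log_{3/2}T+1\le d/42 .$$

Let $h\ne h'$. Their paths from the root separate at a sum layer, whose scope contains some $X\in\mathbf R$. As functions of $X$, the terms $c_h$ and $c_{h'}$ are spanned by input functions lying below different inputs of that sum layer. So integrating $c_hc_{h'}^*$ over $X$ gives zero, and
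$$\int|c|^2\,\mathrm d\mathbf x_{\mathbf R}=\sum_h\int|c_h|^2\,\mathrm d\mathbf x_{\mathbf R}. \tag{4}$$
By (4) and Lemma 1, the numbers $w^h_{ij}=\|g^h_{ij}\|^2$ sum to one. There are at most $T$ of them, and we discard those equal to zero.

**Step 3: removing interference within a branch.** By (2) and Cauchy–Schwarz,
$$\int|c_h|^2\,\mathrm d\mathbf x_{\mathsf{sc}(\mathbf b^h)}\le\Delta\sum_{(i,j)\in E_h}|g^h_{ij}|^2\,|a^h_i|^2. \tag{5}$$

**Step 4: a distinguishing event.** Since $d/6-d/42=d/7$, we can choose $m$ visible variables $\mathbf Y_h$ in $\mathsf{sc}(\mathbf a^h)\setminus\mathbf R$, and $m$ visible variables $\mathbf Z_h$ outside $\mathsf{sc}(h)\cup\mathbf R$. Apply Lemma 2 to the labels of $\mathbf Y_h$ under $|a^h_i|^2$ and the labels of $\mathbf Z_h$ under $|g^h_{ij}|^2/w^h_{ij}$. This gives a set $H^h_{ij}$.

Let $G_h$ be the event that the label strings of $\mathbf Y_h$ and $\mathbf Z_h$ are disjoint and both lie outside $\bigcup_{i,j}H^h_{ij}$. Let $G=\bigcap_hG_h$. The event $G$ does not depend on $\mathbf R$, and $G_h$ does not depend on $\mathsf{sc}(\mathbf b^h)$. So (4) and (5) give
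$$q(G)\le\sum_h\int_{G_h}|c_h|^2\le\Delta\sum_{h,i,j}w^h_{ij}\,2^{-m^2/(9N)}\le\Delta\,2^{-\lambda/441}.$$

Under $u_{d,N}$ the two strings are always disjoint, and each has distribution $u_{m,N}$. A union bound gives
$$u_{d,N}(G)\ge1-2T\cdot2^{1-m/4}\ge1-2^{2-d/40}.$$
Subtracting the two estimates proves the claim. ∎

### A.3 Fewer or Sparser Kronecker Layers

We first recall why the upper bound of Loconte and Vergari (2024) is $O(dK^3)$. To each layer of a nonzero single-input circuit of width $K$, we attach at most $K$ orthonormal functions whose span contains its entries. For an input layer, take an orthonormal basis of its span. For a sum layer, keep the functions attached to its input. For a product layer, take the Kronecker product of the two attached vectors, and extract a basis for the span of the layer's entries with a semi-unitary matrix of size at most $K\times K^2$. There are $d-1$ product layers, and a final unit row recovers $c/\|c\|$.

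The lower bound uses Bonami's inequality (O'Donnell 2014, Theorem 9.21): a real polynomial $g$ of degree at most two on the uniform cube $\{\pm1\}^M$ satisfies $\|g\|_s\le(s-1)\|g\|_2$ for all $s\ge2$.

**Lemma 3.** *Let $t=\langle y,z\rangle/\sqrt M$ for $y,z\in\{\pm1\}^M$. Let $p$ be a distribution of $(y,z)$ under which $y$ and $z$ are each uniform, $\mathbb E_pt^2\ge3/2$ and $\mathbb E_pt^4\le9$.*

*Consider a probability density on $\mathbf A\cup\mathbf C$ that is a sum of at most $T$ squared moduli of functions of rank at most $\Delta$ across $(\mathbf A,\mathbf C)$. Let $q$ be the distribution it induces through maps $y(\mathbf x_{\mathbf A})$ and $z(\mathbf x_{\mathbf C})$. If $\mathrm{TV}(p,q)\le1/150$, then $\Delta\ln^2(288T)\ge M/176$.*

*Proof.* Put $L=288T$ and $r=\ln L$. Expectations without a subscript are uniform.

**Step 1: one component.** Normalize a nonzero component and write its Schmidt decomposition $\sum_j\sigma_ja_jb_j$. It has at most $\Delta$ terms, both families are orthonormal, and $\sum_j\sigma_j^2=1$. Define
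$$A_{jk}(y)=2^M\int_{y(\mathbf x_{\mathbf A})=y}a_ja_k^*,$$
and define $B_{jk}(z)$ likewise. The matrices $A(y),B(z)$ are positive semidefinite, with $\mathbb EA=\mathbb EB=\mathbf I$.

Under this component, $(y,z)$ has density $\rho=\sum_{j,k}\sigma_j\sigma_kA_{jk}B_{jk}$ relative to the uniform measure. Its marginal densities are $\alpha=\sum_j\sigma_j^2A_{jj}$ and $\beta=\sum_j\sigma_j^2B_{jj}$. Call $y$ *heavy* if $\alpha(y)>L$, and $z$ heavy if $\beta(z)>L$. At most a $1/L$ fraction of each cube is heavy. A prime will denote a function that has been set to zero on heavy arguments.

For a real polynomial $g$ of degree at most two, the inequalities of Hölder and Bonami give
$$\mathbb E[\alpha'g^2]\le L^{1/r}\|g\|_{2r}^2\le e(2r-1)^2\,\mathbb Eg^2\le11r^2\,\mathbb Eg^2. \tag{6}$$
This extends to complex $g$ through its real and imaginary parts.

Fix $k$. Let $G_j$ be the homogeneous degree-two part of $\sigma_jA'_{jk}$, and put $Q_k=\sum_j\mathbb E|G_j|^2$. Using $|A_{jk}|^2\le A_{jj}A_{kk}$, Cauchy–Schwarz twice, and $\mathbb EA_{kk}=1$, we get
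$$Q_k=\mathbb E\sum_j\sigma_jA'_{jk}G_j^*\le\mathbb E\Big(\alpha'A_{kk}\sum_j|G_j|^2\Big)^{1/2}\le\Big(\mathbb E\,\alpha'\sum_j|G_j|^2\Big)^{1/2}.$$
By (6), the last expression is at most $(11r^2Q_k)^{1/2}$, so $Q_k\le11r^2$. Summing over $k$ gives
$$\sum_{j,k}\sum_{|S|=2}\sigma_j^2\,|\widehat{A'_{jk}}(S)|^2\le11\Delta r^2 .$$
The same bound holds for $B'$ with the roles of $j$ and $k$ exchanged.

Since $t^2=1+\frac2M\sum_{|S|=2}\prod_{i\in S}y_iz_i$, another application of Cauchy–Schwarz yields
$$\mathbb E[\rho't^2]=\mathbb E\rho'+\frac2M\sum_{j,k}\sum_{|S|=2}\sigma_j\sigma_k\,\widehat{A'_{jk}}(S)\,\widehat{B'_{jk}}(S)\le1+\frac{22\Delta r^2}M. \tag{7}$$

**Step 2: the mixture.** Let $\varphi=\min(t^2,18)$ if neither $y$ nor $z$ is heavy for any component, and $\varphi=0$ otherwise. Averaging (7) over the components gives $\mathbb E_q\varphi\le1+22\Delta r^2/M$.

On the other hand, $\min(t^2,18)\ge t^2-t^4/72$. Under $p$, a heavy argument occurs with probability at most $2T/L=1/144$. Hence
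$$\mathbb E_q\varphi\ge\mathbb E_p\varphi-\frac{18}{150}\ge\frac32-\frac9{72}-\frac{18}{144}-\frac{18}{150}\ge\frac98 .$$
Comparing the two bounds gives $\Delta r^2\ge M/176$. ∎

*Proof of Theorem 2.* **The target.** Group the variables into triples. Each variable is a pair of vectors in $\{\pm1\}^n$, with the uniform probability measure. For a triple $X_i=(u_i,v_i)$, $i\in\mathbb Z_3$, define
$$t_i=\langle u_i,v_{i+1}\rangle/\sqrt n,\qquad\psi=(t_1+t_2+t_3)/\sqrt3 .$$
Let $c$ be the product of the functions $\psi$ over all triples.

The input layer over $X_i$ lists the constant $1$ and the $2n$ coordinates, which are orthonormal. Sum layers arrange them into the vectors $(u_1,\mathbf 1,v_1)$, $(v_2,u_2,\mathbf 1)$ and $(\mathbf 1,v_3,u_3)$ of length $3n$. The entries of their Hadamard product sum to $\sqrt{3n}\,\psi$. So $c$ has width $3n$ and size $O(dn^2)$.

Under the uniform measure the $t_i$ are independent and symmetric, with second moment $1$, fourth moment $3-2/n$ and sixth moment at most $15$. Hence $\|\psi\|=1$, and under $\psi^2$ the pair $(u_i,v_{i+1})$ has density $(t_i^2+2)/3$. Under this density each vector is uniform, and $t_i$ is symmetric with second moment in $[3/2,5/3]$ and fourth moment at most $7$.

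Now concatenate such pairs from $s$ different triples. The resulting $t$ has the same second moment, and fourth moment at most $7/s+3(1-1/s)(5/3)^2\le9$. Any two variables of a triple share such a pair. Identifying the variables of $c$ with the visible variables of $c'$, Lemma 3 therefore gives the following fact.

$(\ast)$ *Let $\mathbf A,\mathbf C$ be disjoint sets of variables, and suppose $s\ge1$ triples meet both. If the marginal of $|c'|^2$ on $\mathbf A\cup\mathbf C$ is a sum of at most $T$ squared moduli of functions of rank at most $\Delta$ across $(\mathbf A,\mathbf C)$, then $\Delta\ln^2(288T)\ge sn/176$.*

**Part 1.** Fix a triple and take the lowest layer containing at least two of its variables. This is a product layer with one variable of the triple in each input and the third outside. Proposition 1 and $(\ast)$ with $s=1$ give the claim.

**Part 2.** Put $\kappa=n/6000$. Choose $C$ large enough that $n\ge C\ln^2d$ implies both $\kappa\ge2$ and $\ln^2(288dn^3)<n/176$. We may assume that the root is a sum layer, by appending a $1\times1$ matrix. We may also assume that all widths are at most $dn^3$, since otherwise we are done.

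By (1) and $(\ast)$ with $T=1$, and since $176\ln^2288<6000$,
$$\text{a layer whose scope splits }s\text{ triples has width at least }\kappa s. \tag{8}$$

The layers containing at least two variables of a given triple form a path to the root. Assign the triple to the lowest sum layer on this path. Fix a sum layer $\sigma$ to which $s\ge1$ triples are assigned. We will show that $\sigma$ has size at least $\kappa^3s$. Summing over $\sigma$ then gives the bound $\kappa^3d/3$.

The *block* of $\sigma$ consists of the product layers reachable downwards from $\sigma$ through product layers only. Its *factors* are the sum and input layers that feed into the block. Their scopes partition $\mathsf{sc}(\sigma)$. By the choice of $\sigma$, no factor contains two variables of an assigned triple.

We claim that no Hadamard layer $h=\mathbf a\odot\mathbf b$ in the block meets an assigned triple $\tau$.

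**Case (i): $h$ contains some but not all of $\tau$.** Say that $\mathbf a$ meets $\tau$. By Proposition 1, $(\ast)$ applies with $\Delta=1$ and $T=dn^3$. This contradicts the choice of $C$.

**Case (ii): $h$ contains all of $\tau$.** Say that $\mathbf a$ contains two variables $X,X'$ of $\tau$. By (2), the marginal on $\mathsf{sc}(\mathbf a)$ is $\sum_k\|g_{kk}\|^2|a_k|^2$. Let $\mathbf A$ be the scope of the factor containing $X$, and let $\mathbf C=\mathsf{sc}(\mathbf a)\setminus\mathbf A$, which contains $X'$. Each $a_k$ is a product of entries of factors, so it has rank one across $(\mathbf A,\mathbf C)$. Again $(\ast)$ gives a contradiction.

Thus every layer of the block that meets an assigned triple is Kronecker. Consequently, the width $K_2$ of the input of $\sigma$ is at least the product of the widths of the factors that meet assigned triples.

Partition all variables into the factor scopes and the complement of $\mathsf{sc}(\sigma)$. Each assigned triple meets three different parts. Count the assigned triples meeting each part, and let $s_1,\dots,s_k$ be the nonzero counts. Then $k\ge3$ and $\sum_is_i=3s$. Apply (8) to each of these factors, and for the complement apply it to $\sigma$ itself, whose width is $K_1$. We obtain
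$$K_1K_2\ge\prod_{i=1}^k\kappa s_i\ge\kappa^k\,\frac{3s}k\ge\kappa^3s,$$
where the last step uses $\kappa^{k-3}\ge2^{k-3}\ge k/3$. ∎

### A.4 Conditioning

*Proof of Proposition 2.* Assign new widths from the root downwards. The root gets width $1$. The inputs of a Hadamard layer get the same new width as that layer. If a sum layer with $K_2$ columns gets width $M$, its input gets width $K_2+M$. Each new width is at least the old one and at most $1+LK$.

For each layer $\ell$ with new width $M$, we construct an orthonormal sub-circuit $\ell'$ that equals $\gamma_\ell(\ell,\mathbf 0)$ on the original domains, for some $\gamma_\ell>0$.

**Case (i): input layer.** Let $\mathbf G=\int(\ell,\mathbf 0)(\ell,\mathbf 0)^\dagger$, and choose $\gamma>0$ with $\gamma^2\mathbf G\preceq\mathbf I_M$. Add $M$ new values of unit measure to the domain. Let $\ell'$ equal $\gamma(\ell,\mathbf 0)$ on the old values, and the $k$-th column of $(\mathbf I_M-\gamma^2\mathbf G)^{1/2}$ on the $k$-th new value. Its Gram matrix is $\mathbf I_M$. Each variable has only one input layer, so these choices do not conflict.

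**Case (ii): Hadamard layer.** If $\ell=\mathbf a\odot\mathbf b$, take $\ell'=\mathbf a'\odot\mathbf b'$.

**Case (iii): sum layer.** Let $\ell=\mathbf W\mathbf a$. Pad $\mathbf W$ with zero rows to $M$ rows, and scale it by some $\gamma>0$ to obtain a contraction $\mathbf V$. The matrix
$$\mathbf W'=\big[\,\mathbf V\ \ (\mathbf I_M-\mathbf V\mathbf V^\dagger)^{1/2}\,\big]\in\mathbb C^{M\times(K_2+M)}$$
has orthonormal rows. The last $M$ entries of $\mathbf a'$ vanish on the original domains, so there $\mathbf W'\mathbf a'=\gamma\gamma_{\mathbf a}(\ell,\mathbf 0)$.

At the root $M=1$, so $c'$ is a positive multiple of $c$ on the original domains. ∎
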